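# On the Cost of Finding an ε-Inf-Stationary Point from Single Supergradients

Claude

*Autonomous unpublished manuscript*

Let $f$ be the sum of a convex function and a concave function of $n$ variables. Suppose that both are $L$-Lipschitz and that the Lebesgue set of the starting point lies within distance $R$ of that point, and put $\kappa=LR/\varepsilon$. Polyakova's method reaches an ε-inf-stationary point in $O(\kappa)$ steps, but each step uses the whole superdifferential of the concave part. We assume instead that the convex part is known, while an oracle returns the value of the concave part and one supergradient of its own choosing. For large $\kappa$ and $n\ge\kappa^4$, the best deterministic method is shown to need $\Theta(n\kappa\ln\kappa)$ calls in the worst case. If an exact line search counts as one call, the number is $\Theta(n\kappa)$ for large $\kappa$ and $n\ge\kappa^2$. With randomization, $O(\kappa)$ calls suffice.

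*Key words:* Quasidifferentiable Functions, Differences of Convex Functions, ε-Inf-Stationary Points, Oracle Complexity, Lower Bounds.

## 1. Introduction

At a kink of a concave function, a single supergradient may conceal every direction of descent. This paper determines how much that costs a deterministic method. Let

$$f(x)=f_1(x)+f_2(x),$$

where $f_1$ is convex and $f_2$ is concave on the Euclidean space $E_n$. Write $\overline\partial f(x)$ for the superdifferential of $f_2$ at $x$, and put

$$\underline\partial_\varepsilon f(x)=\{v\in E_n \mid f_1(z)-f_1(x)\ge (v,z-x)-\varepsilon\quad\forall z\in E_n\}.$$

Following Polyakova [17], we call $x$ *ε-inf-stationary* if

$$-\overline\partial f(x)\subset\underline\partial_\varepsilon f(x).\tag{1}$$

For $\varepsilon=0$ this is the necessary condition for a minimum now known as d-stationarity.

Let $S_r(z)$ be the closed ball with center $z$ and radius $r$. Given a starting point $x_0$, we assume that

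$$f_1,\ f_2\ \text{are }L\text{-Lipschitz on }E_n,\qquad D(x_0)=\{x\mid f(x)\le f(x_0)\}\subset S_R(x_0).\tag{2}$$

Then $f(x_0)-\inf f\le 2LR$. Throughout, $\kappa=LR/\varepsilon\ge1$.

The method of [17] makes exact line searches along directions of ε-steepest descent. The convergence theorem in [17] is asymptotic. However, the standard formula

$$\max_{v\in\underline\partial_\varepsilon f(x)}(v,g)=\inf_{t>0}\frac{f_1(x+tg)-f_1(x)+\varepsilon}{t}$$

shows, as in [3], that each step lowers $f$ by more than $\varepsilon$. There are thus at most $2\kappa$ steps. Each requires the entire set $\overline\partial f(x)$, and we ask how far this requirement can be relaxed.

A *method* is given $n,L,R,\varepsilon,x_0$ and the whole function $f_1$. All its computations are free. It learns about $f_2$ through *calls*: it names a point $x$ and receives $f_2(x)$ and one element of $\overline\partial f(x)$.

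Let $N(n,\kappa)$ be the least number of calls within which some deterministic method produces a point satisfying (1), for every problem satisfying (2) and every choice of supergradients by the oracle. Define $N_{\rm line}(n,\kappa)$ in the same way when a call may alternatively name a line and receive all values of $f_2$ on it. By scaling, these numbers depend on $L,R,\varepsilon$ only through $\kappa$.

**Theorem 1.** *There are absolute constants $c,C,\kappa_0>0$ such that, for $\kappa\ge\kappa_0$,*

$$c\,n\kappa\ln\kappa\le N(n,\kappa)\le C\,n\kappa\ln\kappa\qquad\text{if }n\ge\kappa^4,$$

$$c\,n\kappa\le N_{\rm line}(n,\kappa)\le C\,n\kappa\qquad\text{if }n\ge\kappa^2.$$

*The upper bounds hold for every $n$.*

The upper bound on $N$ comes from searching, at each of $O(\kappa)$ steps, for a point where $f_2$ is almost differentiable. The lower bound shows that in high dimension no sharing of work between steps can save more than a constant factor. The thresholds on $n$ have not been optimized.

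If only one supergradient is required to satisfy the inclusion (1), the DC algorithm needs $O(1/\varepsilon)$ steps in every dimension [1, 20]. Examples of slow convergence for that algorithm appear in [1, 8], and lower bounds for arbitrary methods on smooth functions in [4]. These bounds do not grow with $n$. For structured concave parts, d-stationary points have been computed by examining nearly active pieces [15] and by random perturbation [6].

The closest lower bounds concern Goldstein stationarity of Lipschitz functions. There, deterministic methods cannot be dimension-free [10, 19] and can need exponentially many calls [5]. Those results use a different stationarity condition and a class that imposes no bound on the convex and concave parts separately. With such a bound and a directional oracle, Goldstein stationarity can be reached deterministically at a dimension-free cost [11]. We know of no earlier lower bound for (1) that contains the product $n\kappa$.

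Section 2 proves the upper bounds. Section 3 constructs a resisting oracle in the sense of [13] and bounds $N_{\rm line}$ from below. Sections 4 and 5 obtain the logarithmic factor.

## 2. A numerical algorithm

We first find a point with a small subdifferential. The use of successively smaller coordinate displacements is borrowed from lexicographic differentiation [14].

**Lemma 1.** *Let $h$ be convex and $L$-Lipschitz on $E_n$, and let $z\in E_n$, $r>0$ and $0<\theta\le1$. With $O(n\ln(2/\theta))$ calls for values and subgradients of $h$, one can deterministically find $x\in S_r(z)$ such that $\operatorname{diam}\partial h(x)\le5\theta L$. If calls on lines are allowed, $3n$ calls suffice.*

**Proof.** Scale $h$ so that $L=\sqrt n$, and put $z_0=z$, $r_0=r$. For $j=1,\dots,n$ consider the segment $z_{j-1}+te_j$, $|t|\le r_{j-1}/2$, where $e_j$ is the $j$th coordinate vector. Call the oracle at its ends. Let $\alpha\le\beta$ be the $j$th coordinates of the two subgradients, and let $d=\operatorname{dist}(0,[\alpha,\beta])$. As long as

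$$\beta-\alpha>\theta(1+d),\tag{3}$$

call the oracle at the midpoint, and keep the half for which the new value of $\arctan\beta-\arctan\alpha$ is smaller.

Suppose that (3) holds after $p$ bisections. Then $[\alpha,\beta]\cap[-1-2d,\,1+2d]$ has length at least $\theta(1+d)$, so

$$\pi2^{-p}\ge\frac{\theta(1+d)}{1+(1+2d)^2}\ge\frac{\theta}{4(1+d)}.$$

The number $d$ never decreases and is at most $\sqrt n$. Hence the process stops. If its final values are $\alpha_j,\beta_j,d_j$, it has used at most $3+\log_2(4\pi(1+d_j)/\theta)$ calls.

Let the last segment have midpoint $z_j$ and half-length $\rho_j$, and put $r_j=\theta\rho_j/(2\sqrt n)$. Then $S_{r_j}(z_j)\subset S_{r_{j-1}}(z_{j-1})$, so $x=z_n$ lies in all these balls.

Take $w\in\partial h(x)$, and let $w^+$ be the subgradient received at $z_j+\rho_je_j$. Monotonicity gives

$$0\le(w^+-w,\ z_j+\rho_je_j-x)\le\rho_j(\beta_j-w_j)+2\sqrt n\,r_j=\rho_j(\beta_j-w_j+\theta).$$

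Using the other end as well, we obtain $w_j\in[\alpha_j-\theta,\beta_j+\theta]$. In particular $d_j\le|w_j|+1$, whence $\sum d_j^2\le4n$. Therefore

$$\operatorname{diam}\partial h(x)\le\theta\Big(\sum_j(3+d_j)^2\Big)^{1/2}\le5\theta\sqrt n.$$

Also $\sum\ln(1+d_j)\le\sum d_j\le2n$, which gives the stated number of calls.

If $h$ is known on the line, choose directly a subsegment on which all one-sided slopes differ by at most $\theta$. Such a subsegment exists around any interior point at which the restriction is differentiable. Two calls at its ends complete step $j$. ∎

The algorithm starts from $x_0$. Given $x_k$, apply Lemma 1 with

$$h=-f_2,\qquad z=x_k,\qquad r=\frac{\varepsilon}{8L},\qquad\theta=\frac1{30\kappa}.$$

At the resulting point $x$, obtain some $w\in\overline\partial f(x)$. If $-w\in\underline\partial_{\varepsilon/2}f(x)$, stop and return $x$. Otherwise choose $x_{k+1}$ such that

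$$f_1(x_{k+1})-f_1(x)+(w,x_{k+1}-x)<-\varepsilon/2.$$

This choice requires no calls.

**Theorem 2.** *Under (2), the algorithm returns an ε-inf-stationary point within $8\kappa+1$ iterations. Hence $N(n,\kappa)=O(n\kappa\ln(2\kappa))$ and $N_{\rm line}(n,\kappa)=O(n\kappa)$.*

**Proof.** We have $f(x)\le f(x_k)+\varepsilon/4$. If the algorithm continues, concavity of $f_2$ gives

$$f(x_{k+1})<f(x)-\varepsilon/2\le f(x_k)-\varepsilon/4.$$

This bounds the number of iterations and keeps every $x_k$ in $D(x_0)$.

Suppose that the returned point violates (1). Then for some $w'\in\overline\partial f(x)$ and some $y$,

$$f_1(y)-f_1(x)+(w',y-x)<-\varepsilon.$$

It follows that $f(y)<f(x)-\varepsilon<f(x_0)$, and so $\|y-x\|\le3R$. Lemma 1 gives $\|w-w'\|\le\varepsilon/(6R)$. Thus $f_1(y)-f_1(x)+(w,y-x)<-\varepsilon/2$, contrary to the stopping rule. ∎

A randomized method can instead draw $x$ uniformly from $S_r(x_k)$, in the spirit of [6]. Then $\overline\partial f(x)$ is almost surely a single point. The same proof shows that $8\kappa+1$ calls suffice with probability one.

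## 3. A family of difficult functions

From now on we take

$$x_0=0,\quad L=12,\quad R=24,\quad T=\lfloor\kappa/1152\rfloor,\quad\tau=T^{-1/2}.$$

Thus $\varepsilon=288/\kappa\le\tau^2/4$. We assume that $T\ge T_0$, where $T_0$ is a sufficiently large absolute constant.

Let $\varphi$ be a continuous convex function on $S_{12}(0)$ with

$$0\le\varphi(w)\le\|w\|^2/2,\tag{4}$$

and define

$$f_1(x)=\max_{\|w\|\le12}\,[(w,x)-\varphi(w)].$$

Given unit vectors $b_1,\dots,b_T$ and convex functions $G_0,\dots,G_{T-1}$, put $G_T=0$ and

$$A_k(x)=\sum_{l=1}^k\Big(4\tau|(b_l,x)|-\frac{\tau^2}2\Big),\qquad H_k=A_k+G_k,$$

$$h(x)=\max\{9\|x\|-225,\ H_0(x),\dots,H_T(x)\},\qquad f_2=-h.\tag{5}$$

We impose three conditions for $k=0,\dots,T-1$.

**(C1)** $|(b_{k+1},b_l)|\le1/T$ for all $l\le k$.

**(C2)** $G_k$ is nonnegative and is the maximum of finitely many functions $(\xi,x)-\beta$ with $\|\xi\|\le2$ and $\beta\ge0$.

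**(C3)** For each of these slopes $\xi$ there is a sign $s$ such that, for every vector $u=4\tau\sum_{l\le k}\pm b_l$,

$$\varphi(u+2\xi-4\tau s\,b_{k+1})\le\varphi(u+\xi)-\tfrac78\tau^2.$$

By (C1), every signed sum $4\tau\sum\pm b_l$ has norm at most $\sqrt{32}<6$. Hence both arguments of $\varphi$ in (C3) lie in $S_{12}(0)$. Moreover, each $H_k$ is 8-Lipschitz and satisfies $H_k(x)\le8\|x\|$.

**Lemma 2.** *Under (4) and (C1)–(C3), the problem satisfies (2). Every ε-inf-stationary point $x$ has $\|x\|<25$ and $h(x)=H_T(x)$.*

**Proof.** The functions $f_1$ and $h$ are 12-Lipschitz and 9-Lipschitz respectively, and both vanish at $0$. By (4),

$$f(x)\ge12\|x\|-72-9\|x\|.$$

This proves (2).

Let $x$ satisfy (1), and let $w\in\partial h(x)$. The conjugate of $f_1$ equals $\varphi$ on $S_{12}(0)$, so $f_1(x)+\varphi(w)\le(w,x)+\varepsilon$. Consequently

$$(w'-w,x)\le\varphi(w')-\varphi(w)+\tau^2/4\qquad\forall w'\in S_{12}(0).\tag{6}$$

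If $x\ne0$, the choice $w'=12x/\|x\|$ gives $3\|x\|\le73$. Thus $\|x\|<25$, and $9\|x\|-225<0\le H_0(x)$.

Suppose that $h(x)=H_k(x)$ for some $k<T$. Choose a signed sum $u\in\partial A_k(x)$ and the slope $\xi$ of a piece of $G_k$ that is active at $x$. Then $w=u+\xi\in\partial h(x)$ and $G_k(x)\le(\xi,x)$. From (6) and (C3),

$$(\xi,x)-4\tau|(b_{k+1},x)|\le-\tfrac58\tau^2.$$

Since $G_{k+1}\ge0$, we obtain

$$H_{k+1}(x)-H_k(x)\ge4\tau|(b_{k+1},x)|-\tfrac12\tau^2-(\xi,x)\ge\tfrac18\tau^2.$$

This contradicts $h(x)=H_k(x)$. ∎

The resisting oracle fixes $\varphi$ in advance. It divides the calls into stages $k=0,\dots,T-1$ of $q$ calls each. A repeated call receives its earlier answer.

When stage $k$ begins, $b_1,\dots,b_k$ and $G_0,\dots,G_{k-1}$ have been chosen. For each call in this stage, the oracle first decides on an answer for $G_k$. It then answers for $h$ using (5) with $H_{k+1},\dots,H_T$ omitted, taking the subgradient from a largest term. At the end of the stage it chooses $b_{k+1}$ and a function $G_k$ consistent with its decisions.

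Let $X_k$ consist of the points of $S_{225}(0)$ that were named, or lie on lines named, in stages $0,\dots,k-1$. Our last condition, again for $k=0,\dots,T-1$, is

**(C4)** $|(b_{k+1},x)|\le\tau/16$ on $X_{k+1}$, and $G_k(x)<\tau^2/4$ on $X_k$.

**Lemma 3.** *Suppose that (4) holds and that the oracle can always complete each stage subject to (C1)–(C4). Then every correct deterministic method makes at least $qT$ calls on some problem satisfying (2).*

**Proof.** Suppose that the method always makes fewer than $qT$ calls. Treat its output as one more call, and fill the remaining stages with arbitrary calls.

For $x\in X_{k+1}$ and $l>k$, condition (C4) gives

$$H_l(x)<A_k(x)-(l-k)\frac{\tau^2}4+\frac{\tau^2}4\le H_k(x).\tag{7}$$

For $\|x\|>225$, the first term in (5) is the largest. All answers are therefore valid for the final function $h$.

The output either has norm greater than 225 or belongs to $X_T$, where $H_T<H_{T-1}$ by (7). By Lemma 2 it is not ε-inf-stationary. ∎

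We shall use the following estimate [2, Lemma 2.2]. If $a$ is uniformly distributed on the unit sphere or in the unit ball of a $d$-dimensional subspace, and $\|e\|\le1$, then

$$\Pr\{|(a,e)|>s\}\le2\exp(-ds^2/2).\tag{8}$$

**Theorem 3.** *If $T\ge T_0$ and $n\ge T^2$, then $N_{\rm line}(n,\kappa)\ge T\lfloor n/4\rfloor$.*

**Proof.** Take $\varphi(w)=\|w\|^2/4$ and $q=\lfloor n/4\rfloor$. During stage $k$, report zero values and zero subgradients for $G_k$.

At the end of the stage, consider the subspace orthogonal to $b_1,\dots,b_k$ and to all points of all calls in this stage. Its dimension is at least $n-T-2q\ge n/4$. Let $b$ be a random unit vector in it.

Every point or line named so far lies in a two-dimensional subspace. Choose an orthonormal basis for each of these, giving at most $nT/2$ vectors $e$ in all. By (8), the probability that $|(b,e)|>\tau/7200$ for some such $e$ is at most

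$$nT\exp\Big(-\frac{n}{8\cdot7200^2\,T}\Big)<1.$$

We can therefore choose a unit vector $b_{k+1}$ in the subspace with $|(b_{k+1},x)|\le\tau/16$ on $X_{k+1}$.

Put $G_k(x)=2\tau|(b_{k+1},x)|$. This function agrees with the answers, and (C1), (C2) and (C4) hold. For $\xi=2\tau s\,b_{k+1}$, condition (C3) follows from $\varphi(u)=\varphi(u+\xi)-\tau^2$. Now apply Lemma 3. ∎

## 4. Three geometric lemmas

To obtain the logarithmic factor, a stage must last for about $n\ln T$ calls. The points named may then span $E_n$, so we keep track of volume in place of dimension. Write $B=S_1(0)$, and let $M^\circ$ denote the polar of $M$. We use two classical inequalities.

- *Grünbaum* [9]: a closed half-space containing the centroid of a convex body contains at least the fraction $1/e$ of its volume.
- *Blaschke–Santaló* (see [18]): if a convex body $M$ is symmetric about $0$, then $\operatorname{vol}M\cdot\operatorname{vol}M^\circ\le(\operatorname{vol}B)^2$.

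The *depth* of a point in a set $Q$ is the infimum of $\operatorname{vol}(Q\cap\Pi)$ over the closed half-spaces $\Pi$ containing that point. If $Q$ is convex, a point of positive depth is interior to $Q$.

Given points $z_0,\dots,z_t$ and values $y_0,\dots,y_t$, define

$$P_i^t=\{\xi\mid y_i+(\xi,z_l-z_i)\le y_l,\quad l=0,\dots,t\}.$$

These are the subgradients at $z_i$ that the values do not exclude.

**Lemma 4.** *Let $K$ be a convex body symmetric about $0$, and put $z_0=0$, $y_0=0$, $\xi_0=0$. Suppose that distinct nonzero points $z_1,z_2,\dots$ are presented in turn. One can answer each $z_t$ with $y_t\in E_1$ and $\xi_t\in K$ so that, for all $i\le t$, the depth of $\xi_i$ in $K\cap P_i^t$ is at least*

$$\delta_t=\tfrac12\,6^{-t}\operatorname{vol}K.$$

**Proof.** The case $t=0$ follows from symmetry. Given $z_{t+1}$, consider the convex set

$$Q(y)=\Big\{\xi\in K\ \Big|\ (\xi,z_{t+1})-y\ge\max_{l\le t}\,[(\xi,z_l)-y_l]\Big\}.$$

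Since $z_{t+1}$ differs from all earlier points, the volume of $Q(y)$ varies continuously from $\operatorname{vol}K$ to $0$ as $y$ increases. Choose $y_{t+1}$ so that this volume is $\delta_t/2$, and let $\xi_{t+1}$ be the centroid.

We have $Q(y_{t+1})=K\cap P_{t+1}^{t+1}$. By Grünbaum's inequality, the new point has depth at least $\delta_t/(2e)\ge\delta_{t+1}$. Each earlier set $K\cap P_i^t$ loses only points of $Q(y_{t+1})$, so the depth of $\xi_i$ remains at least $\delta_t/2$. ∎

The next lemma is the symmetrization argument of Milman and Pajor [12], applied with an exponential weight.

**Lemma 5.** *If $\xi$ has depth at least $\delta>0$ in a convex body $Q$, then*

$$\operatorname{vol}\{\zeta\mid\xi+\zeta\in Q,\ \xi-\zeta\in Q\}\ge2^{-n}\delta.$$

**Proof.** We may take $\xi=0$. Since $0$ is interior to $Q$, the integral $\int_Qe^{(\lambda,z)}dz$ attains its minimum $Z$ at some $\lambda\in E_n$. Restricting the integral to $(\lambda,z)\ge0$ shows that $Z\ge\delta$. By minimality, the probability density $e^{(\lambda,z)}/Z$ on $Q$ has mean zero.

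Let $U$ be the sum of two independent vectors with this density. Then $U$ has mean zero and density

$$Z^{-2}e^{(\lambda,u)}V(u),\qquad V(u)=\operatorname{vol}(Q\cap(u-Q)).$$

By the Brunn–Minkowski inequality, $\ln V$ is concave on the interior of $2Q$. Two applications of Jensen's inequality give

$$-\ln V(0)\le\mathbb E\ln\frac{e^{-(\lambda,U)/2}}{V(U)}\le\ln\Big(Z^{-2}\int_{2Q}e^{(\lambda,u)/2}du\Big)=\ln\frac{2^n}{Z}.$$

Hence $V(0)\ge2^{-n}\delta$. ∎

Since the method knows $f_1$, the directions used to build $f_1$ must work for all sets that its calls can create. The third lemma supplies such directions. Its proof follows Gluskin's scheme of testing random vectors against a finite net [7], and it uses Maurey's sampling argument [16]. Put

$$\eta=\tau^3/100,\qquad m=n^9.$$

If $n\ge T^4$, then $\eta^{-2}=10^4T^3\le10^4n^{3/4}$.

**Lemma 6.** *If $T\ge T_0$ and $n\ge T^4$, there are unit vectors $a_1,\dots,a_m\in E_n$ with the following properties.*

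*(a) $|(a_j,a_l)|\le\eta$ whenever $j\ne l$.*

*(b) Let $M$ be the intersection of $B$ with at most $n^2$ closed slabs symmetric about $0$, and suppose that $\operatorname{vol}M\ge(100\tau)^n\operatorname{vol}B$. Then for all but at most $n^6$ indices $j$ there is a vector $\zeta\in M$ with*

$$(\zeta,a_j)=2\tau,\qquad|(\zeta,a_l)|\le\eta\quad\forall l\ne j.\tag{9}$$

**Proof.** Choose the vectors independently and uniformly on the sphere. By (8), property (a) fails with probability at most $m^2\exp(-n\eta^2/2)<1/2$. We show that (b) also fails with probability less than $1/2$.

*Exceptional indices.* Call $j$ exceptional for $M$ if (9) has no solution in $M$. Put

$$W_j=\{\zeta\mid|(\zeta,a_l)|\le\eta\quad\forall l\ne j\}.$$

The set $M\cap W_j$ is convex and contains $0$. If $j$ is exceptional, then $(\zeta,a_j)<2\tau$ on this set, and so

$$a_j\in2\tau(M\cap W_j)^\circ\subset2\tau M^\circ+\frac{2\tau}{\eta}\operatorname{conv}\{\pm a_l\mid l\ne j\}.$$

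A convex combination of unit vectors lies within $p^{-1/2}$ of an average of $p$ of them, with repetitions allowed. Indeed, independent sampling gives mean squared error at most $1/p$. Take the integer $p=4/\eta^2$. Since $B\subset M^\circ$, we obtain

$$a_j\in u_j+3\tau M^\circ,\qquad u_j=\frac{2\tau}{\eta p}\sum_{r=1}^p\pm a_{l_r},\qquad l_r\ne j,\tag{10}$$

where the signs and the indices $l_r$ depend on $j$.

*A finite list of bodies.* Write $M=\{\zeta\in B\mid|(\zeta,v_r)|\le1,\ r\le n^2\}$, so that $M^\circ=\operatorname{conv}(B\cup\{\pm v_r\})$. A central section of $B$ has $(n-1)$-dimensional volume at most $\frac n2\operatorname{vol}B$. Hence $\|v_r\|\operatorname{vol}M\le n\operatorname{vol}B$, which gives $\|v_r\|\le n\tau^{-n}\le n^n$.

Round each coordinate of $v_r$ toward zero to a multiple of $1/n$, obtaining $\tilde v_r$. Put $\Gamma=\operatorname{conv}(B\cup\{\pm\tilde v_r\})$. Since $\|v_r-\tilde v_r\|\le1$, we have $M^\circ\subset2\Gamma$ and $\Gamma\subset2M^\circ$. The Blaschke–Santaló inequality now yields

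$$\operatorname{vol}(7\tau\Gamma)\le0.14^n\operatorname{vol}B.\tag{11}$$

The bodies $\Gamma$ obtained in this way form a list that does not depend on the $a_j$. Its length is at most $(2n^{n+1}+1)^{n^3}\le\exp(n^5)$.

Fix such a body and a vector $u$. Write a random unit vector as $a=z/\|z\|$, with $z$ uniform in $B$. Independently of $a$, the event $\|z-a\|\le\tau$ has probability $1-(1-\tau)^n\ge1/2$. Since $B\subset\Gamma$, it follows from (11) that

$$\Pr\{a\in u+6\tau\Gamma\}\le2\Pr\{z\in u+7\tau\Gamma\}\le2\cdot0.14^n\le e^{-n}.\tag{12}$$

*Counting.* Suppose that some $M$ has more than $n^6$ exceptional indices. Form a graph on them by joining $j$ to the exceptional indices occurring in $u_j$. Every subgraph has average degree at most $2p$, so the graph can be colored with $2p+1\le n$ colors. There is therefore a set $J$ of $n^5$ exceptional indices, none of which occurs in any $u_j$ with $j\in J$. By (10),

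$$a_j\in u_j+6\tau\Gamma\qquad\forall j\in J.\tag{13}$$

Now fix $\Gamma$, the set $J$, and the signs and indices in the sums $u_j$. Conditionally on the vectors $a_l$ with $l\notin J$, the events in (13) are independent. By (12), they all occur with probability at most $\exp(-n^6)$. Summing over the choices, we find that (b) fails with probability at most

$$\exp\big(n^5[\,1+(p+1)\ln(2m)-n\,]\big).$$

This is less than $1/2$, because $p\le4\cdot10^4n^{3/4}$ and $n\ge T_0^4$. ∎

## 5. The logarithmic factor

**Theorem 4.** *If $T\ge T_0$ and $n\ge T^4$, then*

$$N(n,\kappa)\ge T\Big\lfloor\frac{n\ln T}8\Big\rfloor.$$

**Proof.** We apply Lemma 3 with $q=\lfloor(n\ln T)/8\rfloor$. Note that $(q+1)T\le n^2$.

*The convex part.* Take the vectors of Lemma 6 and put

$$\varphi(w)=\tau\sum_{j=1}^m\max\{|(a_j,w)|-\tau,\ 0\}.$$

For an index set $I$ with $|I|\le1/\eta$, the Gram matrix of the corresponding vectors has norm at most 2. Hence

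$$\sum_{j\in I}(a_j,x)^2\le2\|x\|^2.\tag{14}$$

Let $I(x)=\{j\mid|(a_j,x)|>\tau/16\}$. We claim that

$$|I(x)|<1/\eta\le n\qquad\text{whenever }\|x\|\le225.\tag{15}$$

Otherwise (14) would give $\lfloor1/\eta\rfloor\tau^2/256\le2\cdot225^2$. This is false for large $T$, since $\tau^2/\eta=100\sqrt T$.

For $\|w\|\le12$, only indices in $I(w)$ contribute to $\varphi(w)$. Since $\tau(t-\tau)\le t^2/4$ for all $t$, condition (4) follows from (14) and (15).

*The answers in stage $k$.* Put

$$K=\{\xi\in B\mid|(\xi,a_j)|\le\eta\ \ \forall j,\quad|(\xi,x)|\le\tau^2/10\ \ \forall x\in X_k\}.$$

This set is defined by at most $m+n^2$ slabs. Each has half-width at least $\eta$, because $\tau^2/2250\ge\eta$ for large $T$. By (8), $\operatorname{vol}K\ge\frac12\operatorname{vol}B$.

The oracle uses Lemma 4 with this body $K$. At each new nonzero point $z_i$ it reports the value $y_i$ and the subgradient $\xi_i$ for $G_k$. At the origin it reports $y_0=0$ and $\xi_0=0$. Let $z_0,\dots,z_t$, with $t\le q$, be the points at the end of the stage.

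*The choice of $b_{k+1}$.* For $0\le i\le t$ put

$$M_i=\{\zeta\in B\mid\xi_i\pm\zeta\in P_i^t,\quad|(\zeta,x)|\le\tau^2/10\ \ \forall x\in X_k\},$$

where both signs are required. This is the intersection of $B$ with at most $q+|X_k|\le n^2$ symmetric slabs.

If both vectors $\xi_i\pm\zeta$ belong to $K\cap P_i^t$, then $\zeta\in K$ by symmetry and convexity, and so $\zeta\in M_i$. Lemmas 4 and 5, together with $\ln6<2$, give

$$\operatorname{vol}M_i\ge\tfrac14\,2^{-n}6^{-q}\operatorname{vol}B\ge\big(\tfrac14T^{-1/4}\big)^n\operatorname{vol}B\ge(100\tau)^n\operatorname{vol}B.$$

Thus Lemma 6(b) applies to every $M_i$. Discard the indices that are exceptional for some $M_i$, those in $I(x)$ for some $x\in X_{k+1}$, and those used in earlier stages. By (15), at most $n^8+n^3+T<m$ indices are discarded.

Choose a remaining index $j$ and set $b_{k+1}=a_j$. Then (C1) and the first part of (C4) hold.

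*The choice of $G_k$.* For each $i$, take $\zeta_i\in M_i$ satisfying (9) for this $j$, and define

$$G_k(x)=\max_{0\le i\le t,\ s=\pm1}\,[\,y_i+(\xi_i+s\zeta_i,\ x-z_i)\,].$$

Since $\xi_i\pm\zeta_i\in P_i^t$ for all $i$, we have $G_k(z_i)=y_i$. Both pieces with index $i$ are active at $z_i$, so their mean slope $\xi_i$ belongs to $\partial G_k(z_i)$. Hence $G_k$ agrees with the answers.

The pieces with $i=0$ show that $G_k\ge0$. Every piece is at most $y_0=0$ at the origin, and every slope has norm at most 2. This proves (C2). For $x\in X_k$ we have

$$G_k(x)\le\max_{i,s}\,(\xi_i+s\zeta_i,x)\le\tau^2/5,$$

which completes (C4).

*Verification of (C3).* Let $\xi=\xi_i+s\zeta_i$. Then

$$|(\xi,b_{k+1})-2\tau s|\le\eta,\qquad|(\xi,a_l)|\le2\eta\quad\forall l\ne j.$$

For $u$ as in (C3), put $w=u+\xi$ and $w'=u+2\xi-4\tau s\,b_{k+1}$. We compare $\varphi(w')$ with $\varphi(w)$ term by term, using $T=\tau^{-2}$.

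1. If $a_l$ is not among $b_1,\dots,b_{k+1}$, then $|(a_l,w)|$ and $|(a_l,w')|$ are at most $4\eta/\tau+4\eta\le\tau$. Both terms vanish.
2. For $b_{k+1}$ we have $|(b_{k+1},w')|\le4\eta/\tau+2\eta\le\tau$ and $|(b_{k+1},w)|\ge2\tau-\eta-4\eta/\tau$. This term decreases by at least $\tau^2-5\eta$.
3. For $l\le k$ we have $|(b_l,w'-w)|\le2\eta+4\tau\eta\le6\eta$. These terms together increase by at most $6\tau\eta T=6\eta/\tau$.

Therefore

$$\varphi(w')-\varphi(w)\le-\tau^2+11\eta/\tau=-0.89\,\tau^2<-\tfrac78\tau^2.$$

All the hypotheses of Lemma 3 hold, and the theorem follows. ∎

Since $T=\lfloor\kappa/1152\rfloor$, Theorems 2, 3 and 4 together prove Theorem 1.

## References

[1] H. Abbaszadehpeivasti, E. de Klerk and M. Zamani, "On the rate of convergence of the difference-of-convex algorithm (DCA)", *Journal of Optimization Theory and Applications* 202(2024) 475-496.

[2] K. Ball, "An elementary introduction to modern convex geometry", in: *Flavors of Geometry* (Cambridge University Press, Cambridge, 1997) 1-58.

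[3] D.P. Bertsekas and S.K. Mitter, "A descent numerical method for optimization problems with nondifferentiable cost functionals", *SIAM Journal on Control* 11(1973) 637-652.

[4] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, "Lower bounds for finding stationary points I", *Mathematical Programming* 184(2020) 71-120.

[5] Y. Ding and Y.-X. Yuan, "Exponential deterministic query complexity of Goldstein stationarity", arXiv:2609.38082 (2026).

[6] Z. Feng and Y. Yuan, "A perturbed DCA for computing d-stationary points of nonsmooth DC programs", arXiv:2601.02084 (2026).

[7] E.D. Gluskin, "Diameter of the Minkowski compactum is approximately equal to n", *Functional Analysis and Its Applications* 15(1981) 57-58.

[8] S. Gratton and Ph.L. Toint, "Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: a simple proof", arXiv:2601.15970 (2026).

[9] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes", *Pacific Journal of Mathematics* 10(1960) 1257-1261.

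[10] M.I. Jordan, G. Kornowski, T. Lin, O. Shamir and M. Zampetakis, "Deterministic nonsmooth nonconvex optimization", *Proceedings of the 36th Conference on Learning Theory* (2023).

[11] S. Kong and A.S. Lewis, "The cost of nonconvexity in deterministic nonsmooth optimization", *Mathematics of Operations Research* 49(2024).

[12] V.D. Milman and A. Pajor, "Entropy and asymptotic geometry of non-symmetric convex bodies", *Advances in Mathematics* 152(2000) 314-335.

[13] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).

[14] Yu. Nesterov, "Lexicographic differentiation of nonsmooth functions", *Mathematical Programming* 104(2005) 669-700.

[15] J.-S. Pang, M. Razaviyayn and A. Alvarado, "Computing B-stationary points of nonsmooth DC programs", *Mathematics of Operations Research* 42(2017) 95-118.

[16] G. Pisier, "Remarques sur un résultat non publié de B. Maurey", *Séminaire d'Analyse Fonctionnelle* (École Polytechnique, Palaiseau, 1980-81), exposé 5.

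[17] L.N. Polyakova, "On minimizing the sum of a convex function and a concave function", Collaborative Paper CP-84-28 (IIASA, Laxenburg, 1984).

[18] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edition (Cambridge University Press, Cambridge, 2014).

[19] L. Tian and A.M.-C. So, "No dimension-free deterministic algorithm computes approximate stationarities of Lipschitzians", *Mathematical Programming* 208(2024) 51-74.

[20] A. Yurtsever and S. Sra, "CCCP is Frank-Wolfe in disguise", arXiv:2206.12014 (2022).
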